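# Offline RL with Summarized Histories: Simplifying and Correcting the Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Dragan and Levine bound the suboptimality of pessimistic value iteration in partially observed problems, first on raw observation histories and then on histories clustered by a bisimulation metric. We give one short argument for both settings. It applies the concave map $x\mapsto x-\theta x^2$ to the estimated values, so that the Jensen gap cancels the variance penalty. What remains is linear in the empirical model and can be averaged over the dataset. No sum of variances has to be bounded, and the only outside result used is a one-sided empirical Bernstein inequality. We obtain the theorem on raw histories at full strength. The theorem on clustered histories is false as printed, and we give a one-step counterexample. We prove its bound with the on-policy metric replaced by one that compares rewards and next clusters under every action.

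## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. When the state is hidden, the policy must depend on the history of observations, and the number of histories is exponential in the horizon. Hong, Dragan and Levine (2024), henceforth HDL, quantify this for pessimistic value iteration (PEVI). Their Theorem 4.1 bounds its suboptimality in terms of the number of histories. Their main result, Theorem 5.1, replaces this by the number of clusters of similar histories, at the price of an approximation term.

The hard part of such bounds is the dependence on the horizon. PEVI subtracts a penalty involving the empirical variance of its own value estimates. Existing proofs bound the penalties by a sum of variances, bound that sum by the penalties again, and solve the resulting inequality. This leads us to ask: *can the sharp rate be proved without bounding a sum of variances?*

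We show that it can. The penalty is at most $\theta$ times the empirical variance, plus simpler terms. The same multiple of the variance is exactly the Jensen gap of $u(x)=x-\theta x^2$. Applying $u$ to one update of PEVI therefore removes the variance, for every dataset. Taking expectations gives a linear Bellman inequality, which telescopes.

This proves HDL's Theorem 4.1 with an explicit constant. Their Theorem 5.1 cannot be proved as printed, because its metric can put two histories at distance zero although they require different actions. We prove a corrected version with the same rate and the same factor $2H$ in the approximation term. Its hypothesis on the clusters is more demanding than theirs.

## 2 Related Work

**Offline RL.** PEVI is due to Jin et al. (2021), and the coverage condition to Rashidinejad et al. (2021). HDL's proof uses an absorbing-MDP lemma of Agarwal et al. (2020) and a recursion over higher moments from Ren et al. (2021). The simplest proof of the sharp tabular rate that we know is the finite-horizon argument of Li et al. (2024). Chen et al. (2026) give a textbook account of the discounted case. Beyond pessimism, the argument of Li et al. uses:

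- the opposite tail of the estimation error;
- a comparison of empirical and true variances;
- high-probability lower bounds on the counts;
- Cauchy–Schwarz and a bound on the total variance;
- a self-bounding inequality.

We replace these steps by one deterministic inequality and one expectation. Li et al. obtain a high-probability guarantee, whereas ours, like HDL's, holds in expectation.

**Variance in RL analysis.** Telescoping squared values underlies the total-variance method (Azar et al., 2013). Closest to our argument is the online analysis of Lee and Oh (2025). They separate the variance from the inverse count with a free parameter, and carry a quadratic function of the optimal value through an induction. We apply a quadratic to the *estimated* value under the *empirical* transitions, so this step needs no concentration. We then use the conditional unbiasedness of the empirical model, which is familiar from off-policy evaluation (Yin and Wang, 2020). The coverage sum $\Gamma$ below also appears in earlier work, for example Liu (2026).

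**Abstraction in MDPs and POMDPs.** Bisimulation metrics for MDPs come from Ferns et al. (2004), and the on-policy version from Castro (2020). Castro motivates that version by states with equal values and different optimal actions. Our first counterexample uses the same configuration. Our corrected hypothesis is the standard notion of approximate model irrelevance (Li et al., 2006; Abel et al., 2016). For histories, it is a form of approximate information state (Subramanian et al., 2022).

## 3 Preliminaries

A tabular partially observable MDP (POMDP) has observations $\mathcal O$, actions $\mathcal A$, horizon $H$, and rewards in $[0,1]$. Let $\mathcal H$ be the set of all sequences $\tau_h=[o_1,a_1,\dots,o_h]$ with $h\le H$. We call $h$ the *step* of $\tau_h$. The histories form an MDP with mean reward $r(\tau,a)$ and next-history law $P(\cdot\mid\tau,a)$. After step $H$ it enters a terminal state, where all value functions vanish. We write $J(\pi)$ for the expected total reward, and fix a deterministic optimal policy $\pi^*$.

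The dataset consists of $N$ i.i.d. transitions. Each draws $(\tau,a)\sim\mu$, followed by a reward and a next history. For a learned policy $\hat\pi$,
$$\mathsf{SubOpt}(\hat\pi)=\mathbb E\,[J(\pi^*)-J(\hat\pi)].$$

**Notation.** For a kernel $P$, we write $Pv$ for the expectation of $v$ at the next state. Total variation is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The logarithmic factor $\iota$ may be any number with $\iota\ge10\ln(2N)$.

## 4 Bounding Suboptimality on Raw Observation Histories

PEVI works backward from step $H$. Consider a pair $(\tau,a)$ with $n\ge1$ samples, empirical mean reward $\hat r$, and empirical transition law $\hat P$. Writing $\hat\sigma^2=\hat P(\hat V^2)-(\hat P\hat V)^2$, it sets
$$\hat Q(\tau,a)=\max\{0,\ \hat r+\hat P\hat V-c\},\qquad c=\sqrt{\frac{\lambda\hat\sigma^2}{n}}+\sqrt{\frac{\lambda\hat r}{n}}+\frac{H\iota}{n}.\tag{1}$$
Unsampled pairs get $\hat Q=0$. Then $\hat V(\tau)=\max_a\hat Q(\tau,a)$, and $\hat\pi$ is greedy with a fixed rule for ties. By induction, $0\le\hat V\le H-h+1$ at step $h$.

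HDL's penalty is the case $\lambda=H\iota$, and we allow any $\lambda\ge\iota$. Truncation at zero is part of PEVI in Jin et al. (2021). HDL's pseudocode omits it, but their proof of pessimism takes the estimates to be nondecreasing from zero.

**Definition 4.1 (Concentrability).** Let $\nu(\tau,a)$ be the probability that $\pi^*$ visits $(\tau,a)$. Then $C^*$ is the least constant with $\nu\le C^*\mu$.

This is the normalization used in HDL's proof. Their main text suggests the smaller coefficient $C^*/H$, and the following theorem covers both.

**Theorem 4.1 (PEVI on histories).** *In every tabular POMDP, PEVI with $\lambda=H\iota$ satisfies*
$$\mathsf{SubOpt}(\hat\pi)\le5\sqrt{\frac{C^*|\mathcal H|H^3\iota}{N}}.$$
*The bound also holds with $C^*/H$ in place of $C^*$ and $8$ in place of $5$.*

This implies HDL's Theorem 4.1, which has an additional nonnegative term $C^*|\mathcal H|H^2\iota/N$. We obtain it from the analysis of the next section by giving each history its own cluster. All proofs are in Appendix A.

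## 5 Analyzing When Summarized Histories Suffice

An *aggregator* is a map $\Phi$ from $\mathcal H$ onto a set $\mathcal Z$ of summaries, and its fibers are the *clusters*. We make explicit two conventions that HDL leave implicit. First, $\Phi$ is independent of the dataset. Second, a summary determines the step, so that values and policies on $\mathcal Z$ need no time index.

PEVI now runs on the summarized samples $(z_i,a_i,r_i,z_i')$, and plays $\hat\pi(\Phi(\tau))$ in the POMDP. Let $\mu(z,a)$ be the law of $(z_i,a_i)$, and let $P_\Phi(\cdot\mid\tau,a)$ be the law of the next summary.

The *summarized MDP* starts from $z_1=\Phi(\tau_1)$. Its reward $\bar r(z,a)$ and kernel $\bar P(\cdot\mid z,a)$ are the averages of $r(\tau,a)$ and $P_\Phi(\cdot\mid\tau,a)$ over the cluster $z$. The weights are proportional to $\mu(\tau,a)$, or uniform if these all vanish.

### 5.1 Choosing a Metric that Preserves Actions

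HDL assume that a learned distance $\hat d_\phi$ is at most $\varepsilon$ within each cluster. They compare it with the on-policy bisimulation metric
$$d^*(\tau,\tau')=|r^{\pi^*}(\tau)-r^{\pi^*}(\tau')|+W_1\big(P^{\pi^*}(\cdot\mid\tau),P^{\pi^*}(\cdot\mid\tau')\big),$$
where the superscript means that $\pi^*$ chooses the action. Their Theorem 5.1 asserts
$$\mathsf{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{C^*|\mathcal Z|H^3\iota}{N}}+\frac{C^*|\mathcal Z|H^2\iota}{N}+2H\big(\varepsilon+\|\hat d_\phi-d^*\|_\infty\big).\tag{2}$$

**Proposition 5.1 (Failure of the printed bound).**

*(a) There is an instance with $H=|\mathcal Z|=C^*=1$ and $\hat d_\phi=d^*=0$ in which every policy on $\mathcal Z$ has suboptimality $1/2$. Hence (2) is false.*

*(b) The bound (2) remains false for PEVI if $d^*$ is replaced by the all-action metric of Ferns et al., defined by*
$$d^\sim(\tau,\tau')=\max_a\big\{|r(\tau,a)-r(\tau',a)|+W_1\big(P(\cdot\mid\tau,a),P(\cdot\mid\tau',a)\big)\big\},$$
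*where $W_1$ has ground metric $d^\sim$.*

Part (a) arises because $d^*$ compares two histories under different actions. Part (b) arises because PEVI shares no information between clusters, however close they are. We therefore compare histories under the same action, and treat distinct next summaries as far apart:
$$d_\Phi(\tau,\tau')=\max_a\Big\{|r(\tau,a)-r(\tau',a)|+H\cdot\mathrm{TV}\big(P_\Phi(\cdot\mid\tau,a),P_\Phi(\cdot\mid\tau',a)\big)\Big\}.$$
The second term is $W_1$ for the ground metric $H\cdot\mathbf 1\{z\ne z'\}$.

Let $\eta$ be the largest $d_\Phi$-diameter of a cluster. For example, $\eta=0$ if $\Phi$ is the identity, or if it returns the step and the belief over the hidden state.

### 5.2 Theoretical Analysis

Let $\nu(z,a)$ be the probability that $\pi^*$ plays $a$ in cluster $z$. Let $\bar\nu(z,a)$ be the corresponding probability for a deterministic optimal policy $\bar\pi$ of the summarized MDP, run in that MDP. With $0/0=0$, we measure coverage by
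$$\Gamma=\min\Big\{\sum_{z,a}\frac{\nu(z,a)}{\mu(z,a)},\ \sum_{z,a}\frac{\bar\nu(z,a)}{\mu(z,a)}\Big\}\ \ge1.$$

We compare both $J(\hat\pi)$ and $J(\pi^*)$ with $\mathbb E\hat V(z_1)$, where the expectation is over the data and a fresh initial summary.

**Lemma 5.1 (Pessimism).** $\ \mathbb EJ(\hat\pi)\ge\mathbb E\hat V(z_1)-H\eta-H/N$.

**Lemma 5.2 (Cost of pessimism).** $\ \mathbb E\hat V(z_1)\ge J(\pi^*)-H\eta-4H\sqrt{\lambda\Gamma/N}$.

The first lemma follows the usual argument. The simplification lies in the second, whose proof uses no concentration inequality.

**Theorem 5.1 (PEVI on summaries).** *For every tabular POMDP, every aggregator, and every $\lambda\ge\iota$,*
$$\mathsf{SubOpt}(\hat\pi)\le5H\sqrt{\lambda\Gamma/N}+2H\eta.\tag{3}$$
*In particular, if $\lambda=H\iota$ and $\hat d_\phi\le\varepsilon$ within clusters, then*
$$\mathsf{SubOpt}(\hat\pi)\le5\sqrt{\frac{C^*|\mathcal Z|H^3\iota}{N}}+2H\big(\varepsilon+\|\hat d_\phi-d_\Phi\|_\infty\big).\tag{4}$$
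*Here $C^*$ is the coefficient $\max\bar\nu/\mu$ of the summarized MDP. If $\pi^*$ is constant on clusters, the coefficient of Definition 4.1 may be used instead.*

HDL's proof reruns the tabular analysis on $\mathcal Z$, so it uses the coefficient of the summarized MDP. We distinguish the two because aggregation can change concentrability substantially (Jia et al., 2024).

Choosing $\lambda=\iota$ saves a factor $H$ under the square root in (4). This saving can pay for using $C^*/H$ in place of $C^*$. Alternatively, it can pay for appending the step to an aggregator that does not record it. With $\lambda=H\iota$, either change costs a factor $\sqrt H$ in our bound.

## 6 Discussion

For the expected suboptimality of PEVI, concentration is needed only to show that the estimates are pessimistic. The cost of pessimism follows from a concave change of variable and an average, and approximate aggregation adds at most $\eta$ per step to each half of the proof.

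The argument uses independent transitions and summaries that record the step. It does not cover an aggregator fitted to the same data, and it does not give the high-probability guarantees known for tabular MDPs. Our counterexamples concern the worst-case bound (2) and do not contradict HDL's experiments.

## References

- D. Abel, D. Hershkowitz, M. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.
- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. AAAI, 2020.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
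- N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI, 2004.
- J. Hong, A. Dragan, S. Levine. Offline RL with observation histories: Analyzing and improving sample complexity. ICLR, 2024. arXiv:2310.20663.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.
- A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
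- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- T. Ren, J. Li, B. Dai, S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. NeurIPS, 2021.
- J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 2022.
- M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.

## A Proofs

### A.1 Technical Lemmas

We use one published inequality and three elementary facts.

**Lemma A.1 (Maurer and Pontil, 2009, Theorem 4, reflected and rescaled).** *Let $X_1,\dots,X_n$ be i.i.d. in $[0,b]$, with $n\ge2$, sample mean $\bar X$, and $s^2=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-\delta$,*
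$$\bar X-\mathbb EX_1\le\sqrt{\frac{2s^2\ln(2/\delta)}{n-1}}+\frac{7b\ln(2/\delta)}{3(n-1)}.$$

For $\delta=1/(2N^2)$ we have $\iota\ge5\ln(2/\delta)$. Since $n-1\ge n/2$, the right side is then at most $\sqrt{\iota s^2/n}+b\iota/n$.

**Conditioning.** Fix $(z,a)$ at step $h$, with count $n$. Let $\mathcal F$ be generated by all the pairs $(z_i,a_i)$, together with the outcomes $(r_i,z_i')$ of the samples at steps greater than $h$. Then $\mathcal F$ determines $n$ and the values of $\hat V$ at step $h+1$. The summarized samples are i.i.d., so given $\mathcal F$ the $n$ outcomes at $(z,a)$ are i.i.d., with mean reward $\bar r(z,a)$ and next-summary law $\bar P(\cdot\mid z,a)$.

**Averaging.** The quantities $\bar r$ and $\bar P$ are averages over a cluster with the same weights. Hence, for $z=\Phi(\tau)$ and every $v$ with values in $[0,H]$,
$$|\bar r(z,a)-r(\tau,a)|+|\bar Pv(z,a)-P_\Phi v(\tau,a)|\le\eta.\tag{5}$$

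**Telescoping.** Fix $v$ vanishing at the terminal state. Along a trajectory of any policy, with $z_h=\Phi(\tau_h)$,
$$\mathbb E\,v(z_1)=\mathbb E\sum_{h=1}^H\big[v(z_h)-P_\Phi v(\tau_h,a_h)\big].\tag{6}$$
The same identity holds in the summarized MDP with $\bar P$.

### A.2 Pessimism Guarantee (Lemma 5.1)

We claim that, with probability at least $1-1/N$,
$$\hat Q(z,a)\le\bar r(z,a)+\bar P\hat V(z,a)\quad\text{for all }(z,a).\tag{7}$$

Fix a pair and condition on $\mathcal F$. If $n\le1$, then $\hat Q=0$, because $c\ge H$ when $n=1$.

If $n\ge2$, apply Lemma A.1 twice with $\delta=1/(2N^2)$. The rewards have $b=1$ and $s^2\le\hat r$. The next values have $b=H-1$ and $s^2=\hat\sigma^2$. The two error bounds sum to at most $c$. So the pair violates (7) with unconditional probability at most $\mathbb P(n\ge2)/N^2\le\mathbb E[n]/N^2$. The counts sum to $N$, which proves the claim.

When (7) holds, (5) gives
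$$\hat V(z)-P_\Phi\hat V(\tau,a)\le r(\tau,a)+\eta\qquad\text{for }z=\Phi(\tau),\ a=\hat\pi(z).$$
By (6) along $\hat\pi$, the mean of $\hat V(z_1)$ over $z_1$ is then at most $J(\hat\pi)+H\eta$. When (7) fails, that mean is still at most $H$. Averaging over the data proves the lemma. ∎

### A.3 Performance Guarantee (Lemma 5.2)

Put $\theta=\frac1H\sqrt{\lambda\Gamma/N}$. We may assume $\theta\le1/(2H)$, since otherwise the claimed lower bound is negative. Let
$$u(x)=x-\theta x^2,\qquad\kappa=1-2\theta H\in[0,1].$$
On $[0,H]$, the function $u$ is nondecreasing and $1$-Lipschitz, and $0\le u(x)\le x$.

**Cancelling the variance.** Fix $(z,a)$ with $n\ge1$, and write $m=\hat P\hat V\le H-1$. We have $u(m)=\hat Pu(\hat V)+\theta\hat\sigma^2$ and $2m+\hat r\le2H-1$. Therefore
$$u(\hat r+m)=u(m)+\hat r-\theta\hat r(2m+\hat r)\ \ge\ \kappa\hat r+\hat Pu(\hat V)+\theta(\hat\sigma^2+\hat r).$$
On the other hand, $\sqrt{xy}\le\theta x+y/(4\theta)$ and $H\iota\le\lambda/(2\theta)$ give
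$$c\le\theta(\hat\sigma^2+\hat r)+\frac{\lambda}{\theta n}.$$
By (1), $u(\hat V(z))\ge u(\hat Q(z,a))\ge u(\hat r+m)-c$. Subtracting the two displays yields
$$u(\hat V(z))\ge\kappa\hat r+\hat Pu(\hat V)-\frac{\lambda}{\theta n}.\tag{8}$$

**Taking expectations.** The right side of (8) is linear in $\hat r$ and $\hat P$, which are unbiased given $\mathcal F$. Using $1/n\le2/(n+1)$, we get
$$\mathbb E\big[u(\hat V(z))\mid\mathcal F\big]\ge\kappa\bar r(z,a)+\bar Pu(\hat V)(z,a)-\frac{2\lambda}{\theta(n+1)}.$$
This also holds when $n=0$, since the right side is then at most $H-4H\lambda<0$.

If $p=\mu(z,a)>0$, the binomial count satisfies $\mathbb E\frac1{n+1}=\int_0^1(1-p+pt)^N\,dt\le\frac1{Np}$. Thus the deterministic function $w(z)=\mathbb E\,u(\hat V(z))\in[0,H]$ obeys
$$w(z)-\bar Pw(z,a)\ge\kappa\bar r(z,a)-\frac{2\lambda}{\theta N\mu(z,a)}.\tag{9}$$

**Summing along the optimal policy.** Suppose the first sum attains $\Gamma$. By (5), we may replace $(\bar r,\bar P)$ in (9) by $(r,P_\Phi)$ at a cost of $\eta$. Then (6) along $\pi^*$ gives
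$$\mathbb E\hat V(z_1)\ge\mathbb E\,w(z_1)\ge\kappa J(\pi^*)-H\eta-\frac{2\lambda\Gamma}{\theta N}.\tag{10}$$

If the second sum attains $\Gamma$, telescope (9) along $\bar\pi$ in the summarized MDP. This gives $\mathbb E\,w(z_1)\ge\kappa\,\mathbb E\bar V(z_1)-2\lambda\Gamma/(\theta N)$, where $\bar V$ is the optimal value function of that MDP. Since $\bar V\ge\bar r+\bar P\bar V$ for every action, (5) and (6) along $\pi^*$ give $\mathbb E\bar V(z_1)\ge J(\pi^*)-H\eta$. So (10) holds in this case too.

Finally, $\kappa J(\pi^*)\ge J(\pi^*)-2\theta H^2$, and our choice of $\theta$ makes
$$2\theta H^2+\frac{2\lambda\Gamma}{\theta N}=4H\sqrt{\lambda\Gamma/N}.\qquad∎$$

### A.4 Proof of Theorems 4.1 and 5.1

**Theorem 5.1.** Adding Lemmas 5.1 and 5.2 gives (3), because $1/N\le\sqrt{\lambda\Gamma/N}$.

For (4), note that $\eta\le\varepsilon+\|\hat d_\phi-d_\Phi\|_\infty$. Since $\bar\pi$ is deterministic, the second sum defining $\Gamma$ has at most $|\mathcal Z|$ nonzero terms, each at most $C^*$. If $\pi^*$ is constant on clusters, the same holds for the first sum with the coefficient of Definition 4.1, by summing $\nu\le C^*\mu$ over each cluster. In both cases $\Gamma\le C^*|\mathcal Z|$. ∎

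**Theorem 4.1.** Take $\Phi$ to be the identity. Then $\eta=0$ and $\Gamma\le C^*|\mathcal H|$, so (3) gives the first claim.

For the second, we may assume $|\mathcal A|\ge2$, so that $|\mathcal H|\ge2^{H-1}|\mathcal O|^H$. A deterministic policy reaches at most $H|\mathcal O|^H$ histories. Hence
$$\Gamma\le C^*H|\mathcal O|^H\le\frac{H^2}{2^{H-1}}\cdot\frac{C^*}{H}|\mathcal H|\le\frac94\cdot\frac{C^*}{H}|\mathcal H|,$$
and (3) gives the bound with constant $15/2$. ∎

### A.5 Proof of Proposition 5.1

**(a)** Let $H=1$. The agent observes a uniform bit $o$, chooses a bit $a$, receives $\mathbf 1\{a=o\}$, and terminates. Let $\mu$ be uniform on $(0,0)$ and $(1,1)$, so that $C^*=1$.

Under $\pi^*(o)=o$, both histories earn $1$ and have the same successor, so $d^*=0$. A constant encoder has $\hat d_\phi=d^*$ and yields a single cluster for every $\varepsilon>0$. Any policy on that cluster, randomized or not, earns $1/2$. The right side of (2) tends to $2\varepsilon$ as $N\to\infty$, and $\varepsilon$ is arbitrary.

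The summarized MDP here has concentrability $2$ and optimal value $1$. So the example applies under either meaning of $C^*$, and it preserves optimal values exactly, as HDL's Assumption 5.1 asks. The step that fails is in their Appendix A.3, where a lemma about $V^*$ is applied to $V^{\hat\pi}$.

**(b)** Let $H=2$, $\mathcal A=\{0,1\}$ and $0<\varepsilon\le1/4$, and let the state be observed. The first state is uniform on $\{x,y\}$ and pays nothing. Every first move leads to state $p$, except $(y,1)$, which leads to $p$ or $q$ with equal probability. At the second step, the action $b$ that loses ties pays $1$ at $p$ and $1-2\varepsilon$ at $q$. The other action pays $0$.

Histories with the same last state are at $d^\sim$-distance $0$. Also $d^\sim(p,q)=2\varepsilon$ and $d^\sim(x,y)=\varepsilon$. Take $\hat d_\phi=d^\sim$, and cluster by last state into $\{x,y\}$, $\{p\}$ and $\{q\}$. Playing $0$ and then $b$ is optimal, earns $1$, and is constant on clusters. Let $\mu$ put mass $1/8$ on each of the four pairs this policy visits, and mass $1/2$ on $(x,1)$. Then $C^*=4$.

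In the data, both first actions pay $0$ and always lead to $p$. With probability tending to one as $N\to\infty$, both have positive $\hat Q$ and action $1$ has more samples. Its penalty is then smaller, so PEVI selects it. The agent reaches $q$ with probability $1/4$, has no data there, and plays the action that pays $0$. Thus $\liminf_N\mathsf{SubOpt}(\hat\pi)\ge1/4$, while the right side of (2), with $d^\sim$ in place of $d^*$, tends to $4\varepsilon$. ∎
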